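# Linear CNNs Learn Frequencies in Bands Fixed by the Shape of the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the learning trajectory of two-layer linear convolutional neural networks (CNNs) trained by stochastic gradient descent (SGD) from vanishing random weights. The result holds for every square kernel size, any number of kernels, and almost every dataset with more images per class than pixels. The window of the kernel divides the frequencies into bands. Each band has a clock, whose speed is the largest response that a unit kernel in the band can produce on the current residual. When a clock runs out, the whole band is fitted by least squares. A kernel as large as the image therefore learns frequency pairs in an explicit greedy order. Every smaller square kernel has a single band and fits the whole dataset in one transition. Both the stage-like learning and the dominant frequency bias of linear CNNs thus depend sharply on the kernel size.

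&nbsp;

Pinson, Lenaerts and Ginis (2023) found that a linear CNN learns the modes of a dataset in stages, and that its kernel keeps only the dominant frequencies of each mode. Their derivation uses one kernel of the size of the image, aligned and balanced initial weights, one image per class, and classes that share no frequency. They treat general datasets and small kernels by experiment. Here we prove a theorem that needs none of these four assumptions. We first describe the dataset and the network in the Fourier domain (Secs. 1 and 2). We then give the limiting trajectory, with all its plateaus and transition times (Sec. 3). Finally, we derive what it implies for the dominant frequency bias (Sec. 4). The proofs are in the appendices.

Stage-like learning in linear networks goes back to Saxe et al. (2014). For linear CNNs with full-size kernels, Gunasekar et al. (2018) proved a bias towards sparse spectra, and Jagadeesan et al. (2022) showed how the representation cost depends on kernel size. Neither describes the trajectory. The closest complete trajectories are known for real diagonal networks (Berthier, 2023; Pesme and Flammarion, 2023) and for mirror flows (Berthier and Pillaud-Vivien, 2026). In diagonal networks, a coordinate activates when its signed accumulated gradient reaches a threshold, and it can deactivate again. These methods rely on a mirror flow structure, which can fail once weights are shared within groups (Li et al., 2023). The idea of giving each dormant unit a clock and refitting after each activation is the Alternating Gradient Flows framework of Kunin et al. (2025), who prove it for diagonal networks. Our limit has that form, with bands as the units. Our proof borrows the length argument of Łojasiewicz (1984), the coupling of two trajectories from Jin et al. (2017), and the idea that sampling noise drives SGD off saddles from Daneshmand et al. (2018).

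## 1. Prerequisites

**Notation.** The dataset consists of pairs $(x^s,y^s)$, $s=1,\dots,N$. Each $x^s\in\mathbb R^{n^2}$ is a flattened greyscale image, and $y^s\in\mathbb R^p$ with $p\ge2$. Pixels and frequencies are indexed by $\mathbb Z_n^2$. A set of frequencies is *symmetric* if it is closed under $j\mapsto-j$. We write $|\cdot|$ for the Euclidean norm and $*$ for the adjoint. Constants $c,C>0$ never depend on the learning rate or on the initialization scale.

**Architecture and assumptions.** Fix a nonempty window $\Omega\subset\mathbb Z_n^2$, and let $V$ be the space of real kernels supported on $\Omega$. The network has kernels $k_1,\dots,k_H\in V$ and matrices $W_1,\dots,W_H\in\mathbb R^{p\times n^2}$. Its output is
$$\hat y(x)=\sum_{h=1}^H W_h\,(k_h\circledast x),$$
where $\circledast$ is circular convolution. We collect all weights in $Z=(k,W)$. They start as independent $\mathcal N(0,\epsilon^2)$ variables. Each SGD step draws $s$ uniformly and independently, and takes a gradient step of size $\lambda$ on $\frac12|y^s-\hat y(x^s)|^2$. The time $t$ is $\lambda$ times the number of steps. We set $\Lambda=\log(1/\epsilon)$ and call $\tau=t/\Lambda$ the rescaled time.

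**The Fourier representation.** Let $Q$ be the unitary 2D discrete Fourier transform. Put $x_j^s=n(Qx^s)_j$, and call $x_j=(x_j^s)_s\in\mathbb C^N$ the *feature* of frequency $j$. Define $\kappa_j\in\mathbb C^{1\times H}$ and $w_j\in\mathbb C^{p\times H}$ by $\kappa_{jh}=\overline{(Qk_h)_j}$ and $w_{jh}=(W_hQ^{-1})_{:,j}$. The convolution theorem gives
$$\hat y(x^s)=\sum_jB_jx_j^s,\qquad B_j=w_j\kappa_j^*\in\mathbb C^p .$$
Replacing $j$ by $-j$ conjugates each of these quantities.

## 2. Equations of Gradient Descent

### 2.1. Structure of the Dataset

We give $\mathbb R^{p\times N}$ the inner product $\langle\phi,\psi\rangle=\frac1N\sum_s\phi^s\cdot\psi^s$. This space contains the labels $Y$, the predictions $f=f(Z)$ and the residual $E=Y-f$. The loss is $L=\frac12\|E\|^2$. The correlation of $\phi$ with frequency $j$ is
$$r_j[\phi]=\frac1N\sum_s\phi^s\,\overline{x_j^s}\in\mathbb C^p .$$

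For a symmetric set $S$, let $\mathcal U_S$ be the space of real predictions $\sum_{j\in S}B_jx_j$, and let $\Pi_S$ be the orthogonal projection onto it. We write $\mathcal U$ when $S$ contains all frequencies. The least squares fit on $S$ has residual $E^S=Y-\Pi_SY$ and loss $L^S=\frac12\|E^S\|^2$.

Let $s_\alpha$ and $\varphi^\alpha$ be the singular values and right singular vectors of $\Sigma^{yx}=\frac1N\sum_sy^sx^{sT}$. Then
$$|r_j[Y]|^2=n^2\sum_\alpha s_\alpha^2\,|(Q\varphi^\alpha)_j|^2. \tag{1}$$

### 2.2. Structure of the Network

In the coordinates $\kappa$, the orthogonal projection onto $V$ has entries
$$\Gamma_{jl}=n^{-2}\sum_{u\in\Omega}e^{2\pi\mathrm i(j-l)\cdot u/n}.$$
Join $j$ and $l$ when $\Gamma_{jl}\ne0$ or $l=-j$. We call the connected components of this graph **bands**. The space $V$ is the orthogonal sum of the spaces $V_a$ of kernels with spectrum in band $a$. Since $\Gamma_{jj}>0$, each frequency of $a$ occurs in some kernel of $V_a$. We write $Z_a$ for the part of the weights in band $a$.

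A translation preserves $\Omega$ exactly when all characters in the spectrum of the indicator of $\Omega$ are trivial on it. The bands are therefore the sets $\pm(j+\mathrm{Stab}(\Omega)^\perp)$, where $\mathrm{Stab}(\Omega)^\perp$ is the annihilator of the group of these translations.

We call $\Omega$ **admissible** if it has only one band, or if any two nonzero kernels in the same $V_a$ share a frequency. The following windows are admissible.

| Window | Bands |
|---|---|
| $n\times n$ | the pairs $\{j,-j\}$ |
| $q_1\times q_2$ with $q_1,q_2<n$, or any window without translation symmetry | one band |
| $n\times q$ with $q\le(n+1)/2$ | the pairs of lines $j_1=\pm m$ |
| the dilated grid $(d\,\mathbb Z_n)^2$, $d\mid n$ | the aliasing classes, paired under $j\mapsto-j$ |

In the third row, a nonzero kernel of $V_a$ has at most $q-1<n/2$ zeros on each line of its band. In the fourth, its spectrum has constant modulus on the band.

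### 2.3. The Update Rule

Define a symmetric operator $A[\phi]$ on the weights by $\langle\phi,f(Z)\rangle=\frac12\langle Z,A[\phi]Z\rangle$. Explicitly,
$$A[\phi](k,W)=(M^*W,\,Mk),\qquad (Mk)_j=r_j[\phi]\,\kappa_j .$$
It acts on each band, and on each of the $H$ channels, separately. We write $A_a[\phi]$ for its restriction to band $a$. The largest eigenvalue of $A_a[\phi]$ equals its norm. It is given by
$$\sigma_a[\phi]^2=\max_{k\in V_a,\ |k|=1}\ \sum_j|r_j[\phi]|^2\,|(Qk)_j|^2, \tag{2}$$
and it vanishes only if $r_j[\phi]=0$ throughout $a$.

Let $E^{[s]}$ equal $NE^s$ at sample $s$ and zero at all other samples. An SGD step is
$$Z\mapsto Z+\lambda A[E^{[s]}]Z. \tag{3}$$
The average of $E^{[s]}$ over $s$ is $E$. The corresponding gradient flow is $\dot Z=A[E]Z=-\nabla L$.

## 3. Learning Dynamics for General Datasets

**The band path.** Start at $\tau_0=0$ with $S_0=\emptyset$ and with clocks $c_a(0)=0$. From time $\tau_i$ on, let
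$$c_a(\tau)=c_a(\tau_i)+(\tau-\tau_i)\,\sigma_a[E^{S_i}]. \tag{4}$$
The bands in $S_i$ have speed zero. Let $\tau_{i+1}$ be the first time at which another clock reaches $1$, and let $S_{i+1}$ be the union of all bands whose clock then equals $1$. If all speeds vanish, put $\tau_{i+1}=\infty$ and stop. The last fit is a global minimizer of the loss.

**Regularity.** Let $N'$ be the dimension of the span of all features. We use the following conditions, in which $S$ ranges over symmetric sets.

- **(R1)** If $x_j$ is not in the span of the features in $S$, then $r_j[E^S]\neq0$.
- **(R2)** Any $N'$ features are linearly independent, and no band has more than $N'$ elements. Moreover, whenever $r[E^S]\ne0$ and $0\ne\phi\in\mathcal U$, some sample has $(E^S)^s\cdot\phi^s\neq0$.
- **(R2′)** Every critical point of $L$ has $f=0$ or $r[E]=0$.

The last part of (R2) says that the single-sample gradients of the linear model span all directions.

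**Theorem 1.** *Let $\Omega$ be admissible, and assume (R1) and (R2). Let $\epsilon,\lambda\to0$ with*
$$\lambda\Lambda^5\to0,\qquad \log(1/\lambda)/\Lambda\to0. \tag{5}$$
*Then, for every $H\geq1$, the following limits hold in probability.*

*(a) The predictions converge to $\Pi_{S_i}Y$, uniformly for $\tau$ in compact subsets of $(\tau_i,\tau_{i+1})$.*

*(b) For every band, $|Z_a|=\epsilon^{\,1-c_a(\tau)+o(1)}$, uniformly for bounded $\tau$.*

*(c) The distance from $Z_a/|Z_a|$ to the top eigenspace of $A_a[E^{S_i}]$ tends to zero in $L^1(d\tau)$ on bounded subsets of $(\tau_i,\tau_{i+1})$.*

*Under (R1) and (R2′), the same holds for every window and without the second condition in (5). It then also holds for gradient flow.*

For example, $\lambda=\Lambda^{-6}$ and $\lambda=e^{-\sqrt\Lambda}$ both satisfy (5). The theorem makes no assumption about the trajectory between plateaus. Its conditions on the data are usually met.

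**Proposition 2.** *Fix one-hot labels. The following hold for Lebesgue-almost every choice of the images.*

1. *If each class has more than $n^2$ images, then (R1) and (R2) hold for every window.*
2. *If no band has more than $N$ elements, then (R1) and (R2) hold after label noise of any fixed size $\eta>0$ is added. This means replacing each sample by the $2p$ samples whose label is shifted by $\pm\eta$ in one coordinate. The band path does not change.*
3. *If $\Omega$ is a $q\times q$ square and $N\le(n-q+1)^2$, then (R1) and (R2′) hold.*

## 4. Dominant Frequency Bias and Kernel Size

**Full-size kernels.** Here the bands are the pairs $\{j,-j\}$, and (2) reduces to $\sigma_a=|r_j|$. The first frequency to be learned maximizes (1). Each later frequency is learned when the accumulated *norm* of its correlation with the residual reaches $1$. No frequency leaves the fitted set, and those not yet learned are smaller by the powers of $\epsilon$ in part (b). This is the dominant frequency bias when modes share frequencies. For the datasets of Pinson et al., we obtain a closed form from random initial weights.

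**Corollary 3.** *Let the kernels be full-size. Let each class have one nonzero image and a one-hot label, and let these images have disjoint spectra. Take their normalizations as the $\varphi^\alpha$, and put $d_\alpha=\max_j|(Q\varphi^\alpha)_j|$. If $\lambda\Lambda^5\to0$, mode $\alpha$ is learned after*
$$(1+o(1))\,\frac{\log(1/\epsilon)}{n\lambda\,s_\alpha d_\alpha}$$
*steps. At any later rescaled time, the weights at a frequency $j$ of this mode have norm*
$$\epsilon^{\,1-|(Q\varphi^\alpha)_j|/d_\alpha+o(1)} .$$
*The same holds for gradient flow, with the number of steps read as $t/\lambda$.*

*Proof.* The weights in the spectrum of class $\alpha$ change only when that class is drawn, and their update involves no other weights. They therefore evolve as if all other images were zero.

In this reduced dataset, all nonzero features are parallel, and $r_j[Y]\neq0$ for each of them. This gives (R1). At a critical point with $f\ne0$, some $j$ in the spectrum has $\kappa_j\neq0$. Then $r_j[E]=0$, so the image is fitted. This gives (R2′).

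The clocks run at speeds $ns_\alpha|(Q\varphi^\alpha)_j|$, and all stop when the fastest reaches $1$. Apply Theorem 1. ∎

The modes are thus ordered by $s_\alpha d_\alpha$, which can differ from the order of the singular values. In the limit, only the frequencies of maximal amplitude survive.

**Smaller kernels.** Removing one row and one column from the window merges all bands into one.

**Corollary 4.** *Let $\Omega$ be a $q\times q$ square with $q<n$. Assume (5) and one of the cases of Proposition 2. Put*
$$\sigma^2=\max_{k\in V,\ |k|=1}\ \sum_\alpha s_\alpha^2\,|k\circledast\varphi^\alpha|^2 .$$
*The predictions converge to zero for $\tau<1/\sigma$, and to the least squares fit on all frequencies for $\tau>1/\sigma$. Before the transition, in the sense of Theorem 1(c), all kernels align with the space of maximizers. In case 3 of Proposition 2, this also holds for gradient flow.*

*Proof.* There is one band. By (1) and (2), its initial speed is $\sigma$. ∎

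The maximizers are the leading uncentred principal components of the $q\times q$ patches of the rows of $\Sigma^{yx}$, up to the flip in the convolution. They take the place of the dominant frequency.

## 5. Discussion

The number of learning stages is governed by the translation symmetries of the window. With a full-size kernel, a frequency can stay exponentially small while others are fitted. With a local kernel, the frequencies share weights, and fitting one of them excites the rest. Any further plateaus then have a length that is negligible against $\log(1/\epsilon)$.

The theorem is asymptotic at fixed $n$ and $N$, and we give no rate. Under (R2), the proof uses sampling noise, and we do not claim the same limit for gradient flow. Proposition 2 leaves gaps, such as local kernels with $(n-q+1)^2<N<n^2$. Colour images and deeper networks are not covered.

## A. Bounded Weights and Finite Length

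**Proof overview.** A band grows at most at the rate $\sigma_a[E]$. We must show that it attains this rate at almost all times. This appendix shows that the trajectory has a bounded budget for moving and turning. It therefore spends most of its time near rest points. Appendices B and C rule out long stays near rest points at which some band grows too slowly. Appendix D passes to the limit.

Fix a horizon $t\le T\Lambda$, and put $L_0=\frac12\|Y\|^2$. Our first estimate is a Łojasiewicz inequality that holds uniformly on an unbounded set.

**Lemma 5.** *Assume (R1). There is a constant $C_0$ such that, whenever $L(Z)\le L_0+1$,*
$$\min_S|L-L^S|^{1/2}\le C_0\,g,\qquad g=(1+|Z|)\,|\nabla L| .$$

*Proof.* Let $c_0>0$ be a small constant, chosen below. Since $L$ is bounded, we may assume $g\le c_0^2$.

The gradient in $w_j$ is $-r_j[E]\kappa_j$. Hence
$$|r_j[E]|\,|\kappa_j|\le|\nabla L|,\qquad |r_j[E]|\,|B_j|\le g .$$
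Let $S=\{j:|B_j|\ge c_0\}$, and let $J$ be the set of frequencies whose features lie outside the span of those in $S$. Then $\|\Pi_SE\|\le Cg/c_0$. From $E-E^S=\Pi_SE-(I-\Pi_S)f$ we get
$$\|E-E^S\|\le Cg/c_0+C\max_{j\in J}|B_j|. \tag{6}$$

The right side is at most $Cc_0$. By (R1), we can fix $c_0$ so small that $|r_j[E]|\ge c$ on $J$. It follows that $|\kappa_j|\le C|\nabla L|$ and $|B_j|\le Cg$ on $J$. Using (6) again gives $\|E-E^S\|\le Cg$.

Let $k'\in V^H$ be the smallest tuple of kernels whose Fourier coefficients agree with those of $k$ on $J$. Then $|k'|\le C|\nabla L|$ and $\|f(k',W)\|\le Cg$. Since $r[E^S]$ vanishes outside $J$,
$$\langle E^S,f\rangle=\langle E^S,f(k',W)\rangle=-\langle\nabla_kL,k'\rangle+\langle E^S-E,f(k',W)\rangle=O(g^2).$$
Finally, $L-L^S=\frac12\|E-E^S\|^2-\langle E^S,f\rangle=O(g^2)$. ∎

**The extended state.** We track $\theta=(Z,(\omega_a)_a)$, where the $\omega_a$ are unit vectors with $Z_a=|Z_a|\omega_a$. The state space includes points with $Z_a=0$ and arbitrary $\omega_a$. SGD does not reach such points while the weights are bounded, because the matrix in (3) is invertible for small $\lambda$. Define
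$$R_a=\langle\omega_a,A_a[E]\omega_a\rangle,\qquad G=|\nabla L|+\sum_a|(A_a[E]-R_a)\omega_a|^2,\qquad D=\sum_a(\sigma_a[E]-R_a)\ge0 .$$
A dot denotes differentiation along gradient flow. We have
$$\tfrac{d}{dt}\log|Z_a|=R_a,\qquad\dot\omega_a=(A_a[E]-R_a)\omega_a,$$
$$\dot R_a=2|(A_a[E]-R_a)\omega_a|^2+\langle\omega_a,A_a[\dot E]\omega_a\rangle. \tag{7}$$

A state with $G=0$ is a *rest point*. At a rest point, $r_j[E]\kappa_j=0$ for all $j$. Thus $E=E^S$, where $S$ is the support of $B$, and each $R_a$ is an eigenvalue of $A_a[E]$. In particular, $(E,(R_a)_a)$ takes finitely many values on the rest points.

**Averaging.** Stop SGD when $|Z|$ first exceeds a fixed radius $\rho_1$. Let $F$ be a fixed smooth function of $\theta$, or $F=\log|Z_a|$. One step changes $F$ by $\lambda\dot F$, plus a martingale increment of size $O(\lambda)$, plus $O(\lambda^2)$. By Doob's inequality,
$$\sup_{t\le T\Lambda}\Big|F(t)-F(0)-\int_0^t\dot F\Big|=O_P(\sqrt{\lambda\Lambda}), \tag{8}$$
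where the supremum runs up to the stopping time.

Put $\zeta=\Lambda^{-2}(\lambda\Lambda^5)^{1/4}$. Then $\sqrt{\lambda\Lambda}=o(\zeta)$ and $\sqrt\zeta\,\Lambda\to0$. We use (8) for finitely many $F$. With probability tending to one, all these errors are at most $\zeta$, and $\log|Z_a(0)|=-\Lambda+O(\sqrt\Lambda)$ for all $a$. We call this the *good event*. For gradient flow, the errors in (8) are zero.

We will use the following *barrier principle*. Suppose that $F$ has steps and averaging errors of size $o(1)$, and that $\dot F\ge0$ whenever $F$ lies in a fixed nondegenerate interval. Then $F$ cannot cross that interval downwards.

**Lemma 6.** *Assume (R1). There are constants $\rho_1$ and $C$ such that, on the good event and for small $\epsilon$,*
$$\sup_{t\le T\Lambda}|Z|\le\rho_1,\qquad\int_0^{T\Lambda}G\,dt\le C .$$

*Proof.* Work up to the stopping time. The function $\tilde L(t)=L(0)-\int_0^t|\nabla L|^2$ is nonincreasing and within $\zeta$ of $L$. Let $C_1$ be the finite integral of $u\mapsto(\min_S|u-L^S|)^{-1/2}$ over $[-1,L_0+1]$. Lemma 5 and the substitution $u=\tilde L(t)$ give
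$$\int\frac{|\nabla L|^2}{C_0g+\sqrt\zeta}\,dt\le C_1 .$$
Where $|\nabla L|\ge\sqrt\zeta$, the denominator is at most $(C_0+1)g$. Therefore
$$\int\frac{|\nabla L|}{1+|Z|}\,dt\le(C_0+1)C_1+\sqrt\zeta\,T\Lambda .$$

The derivative of $\log(1+|Z|^2)$ is at most $4|\nabla L|/(1+|Z|)$. So (8) gives $\log(1+|Z|^2)\le4(C_0+1)C_1+o(1)$. The constants $C_0$ and $C_1$ do not depend on $\rho_1$. For a sufficiently large $\rho_1$, the process is thus never stopped, and $\int|\nabla L|\le C$.

Finally, $R_a$ is bounded and $\|\dot E\|\le C|\nabla L|$. Integrating (7) bounds the remaining terms of $G$. ∎

## B. Leaving the Origin

Put $R_a^Y=\langle\omega_a,A_a[Y]\omega_a\rangle$. By (R1), a band with $\sigma_a[Y]=0$ has only zero features, so its weights never change. Call the other bands *moving*. For a moving band, let $\delta_a$ be the gap between the two largest distinct eigenvalues of $A_a[Y]$. Since $p\geq2$, zero is an eigenvalue, so $\delta_a\le\sigma_a[Y]$.

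**Lemma 7.** *Assume (R1), and let $\delta>0$. There are $t_0$ and $c$ such that, with probability at least $1-\delta-o(1)$, the state lies for all $t_0\le t\le T\Lambda$ in the closed set*
$$\mathcal C=\{L\le L_0-c\}\ \cup\ \{R_a^Y\ge\sigma_a[Y]-\delta_a/2\ \text{ for all moving }a\}.$$
*Every rest point in $\mathcal C$ with $f=0$ has $D=0$.*

*Proof.* On a fixed time interval, averaging and Gronwall's inequality show that $Z_a(t)/\epsilon-e^{tA_a[Y]}Z_a(0)/\epsilon$ tends to zero in probability. The Gaussian vector $Z_a(0)/\epsilon$ almost surely has a nonzero component in the top eigenspace. So for large $t_0$, with probability at least $1-\delta-o(1)$, all moving bands satisfy $R_a^Y(t_0)\geq\sigma_a[Y]-\delta_a/4$.

Fix a small $\rho>0$. While $|Z|\le\rho$,
$$\dot R_a^Y=2|(A_a[Y]-R_a^Y)\omega_a|^2+O(\rho^2).$$
If $\sigma_a[Y]-R_a^Y$ lies in $[\delta_a/4,\delta_a/2]$, then $R_a^Y$ is at distance at least $\delta_a/4$ from the spectrum, and this derivative is positive. By the barrier principle, $R_a^Y\ge\sigma_a[Y]-\delta_a/2\ge\sigma_a[Y]/2$ until $|Z|$ reaches $\rho$. If it does, then at that time
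$$L=L_0-\tfrac12\sum_a|Z_a|^2R_a^Y+O(\rho^4)\le L_0-c\rho^2 .$$
By (8), the loss never rises again by more than $2\zeta$. This proves the first claim.

At a rest point with $f=0$, we have $L=L_0$, and $R_a=R_a^Y$ is an eigenvalue of $A_a[Y]$. Membership of $\mathcal C$ forces it to be the largest one. ∎

## C. Sampling Noise at the Remaining Saddles

Call a rest point *bad* if $f\neq0$ and $D>0$. Under (R2′), there are no bad rest points. In this appendix, we assume (R1), (R2) and admissibility.

Fix a bad rest point $\theta^\circ$. Let $O$ be the set of bands with $Z_a^\circ\ne0$, and let $I$ be the set of the other bands. Let $P$ be the derivative of $f$ at $Z^\circ$, restricted to the bands in $O$. Then $P^*\phi=A[\phi]Z^\circ$, and $P^*E^\circ=0$. Define the symmetric operators
$$\mathsf H=A_O[E^\circ]-P^*P,\qquad\mathsf D_a=A_a[E^\circ]-R_a^\circ\quad(a\in I).$$
Choose $\gamma>0$ no larger than the modulus of any of their nonzero eigenvalues.

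The difference between two nearby trajectories will approximately solve
$$\dot d_O=\mathsf Hd_O,\qquad\dot d_a=\mathsf D_ad_a-A_a[Pd_O]\,\omega_a\quad(a\in I). \tag{9}$$
For two samples $s,s'$, let $\Delta=E^{[s]}-E^{[s']}$, evaluated at $\theta^\circ$. Exchanging one sample for the other will create the initial difference
$$d_O(0)=P^*\Delta,\qquad d_a(0)=A_a[\Delta]\,\omega_a^\circ. \tag{10}$$

### C.1. The Noise Excites an Unstable Direction

**Lemma 8.** *There are samples $s,s'$ for which the solution of (9) and (10), with $\omega=\omega^\circ$, satisfies $|d(t)|\ge ce^{\gamma t}$ for large $t$.*

*Proof.* All quantities are evaluated at $\theta^\circ$, and $r_j=r_j[E]$. We start with two consequences of regularity.

(i) *If $r_j=0$, then $B_j\ne0$.* Let $S$ be the support of $B$. Since $D>0$, we have $r[E^S]=r\neq0$, so $|S|<N'$. By (R2), every feature outside $S$ is outside the span of those in $S$. Now apply (R1).

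(ii) *If $0\neq\phi\in\mathcal U$ and $\langle E,\phi\rangle=0$, then $\langle\Delta,\phi\rangle\ne0$ for some $s,s'$.* The numbers $\langle E^{[s]},\phi\rangle=E^s\cdot\phi^s$ have mean zero, and by (R2) they do not all vanish.

**Case 1: some band $a\in O$ has $\sigma_a[E]>0$.** We claim that $\mathsf H$ has an eigenvector $v$ with eigenvalue $\mu>0$ and $Pv\ne0$. This suffices. Indeed, $\langle E,Pv\rangle=0$, and
$$\langle v,d_O(t)\rangle=e^{\mu t}\langle\Delta,Pv\rangle,$$
which is nonzero for suitable $s,s'$ by (ii).

To prove the claim, write $A_O[E](k',W')=(M^*W',Mk')$, and let $m$ be the rank of $M$. Since $r_j\kappa_j=0$ for all $j$, we have $P(0,Mk')=0$ for every $k'$. At a vector $(k',uMk')$, the quadratic form of $\mathsf H$ therefore equals
$$2u|Mk'|^2-\|P(k',0)\|^2 .$$
For large $u$, this is positive definite in $k'\in\operatorname{ran}M^*$. So $\mathsf H$ has at least $m$ positive eigenvalues.

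Suppose that all the corresponding eigenvectors lie in $\ker P$. Then they are eigenvectors of $A_O[E]$ with positive eigenvalues. That operator has exactly $m$ positive eigenvalues, so they span its positive spectral subspace. This subspace is spanned by the vectors $(k',Mk'/\sigma)$, where $M^*Mk'=\sigma^2k'$ and $\sigma>0$. It follows that $P(k',0)=0$ for every $k'\in\operatorname{ran}M^*$.

Let $J=\{j\in a:r_j\ne0\}$, which is nonempty and symmetric. In any one channel $h$, the range of $M^*$ contains $\kappa'=\Gamma\psi$ for every conjugate-symmetric $\psi$ supported on $J$. Hence $\sum_{l\in a}w_{lh}\overline{\kappa'_l}\,x_l=0$. The features of $a$ are independent by (R2), and these $\psi$ span $\mathbb C^J$. We obtain
$$\Gamma_{lj}\,w_l=0\qquad\text{for all }l\in a,\ j\in J. \tag{11}$$

If $J=a$, then $\kappa=0$ on $a$, and (11) with $l=j$ gives $w=0$ on $a$. This contradicts $a\in O$. If $J\neq a$, then $w_l\neq0$ on $a\setminus J$ by (i). Now (11) says that no edge joins $J$ to $a\setminus J$, which contradicts the connectedness of the band. The claim follows.

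**Case 2: $A_O[E]=0$.** Since $D>0$, some band $a\in I$ has $R_a<\sigma_a[E]$. By (i), $r_j\ne0$ throughout $a$, so $M$ is injective on $V_a$. Pick a channel in which $\omega_a$ is nonzero, and denote that channel of $\omega_a$ by $(k,w)$. We look for an eigenvector $\omega'=(k',w')$ of $A_a[E]$ in the same channel, with eigenvalue $R_a+\mu$ for some $\mu>0$, such that
$$b_j=w_j'\bar\kappa_j+w_j\bar\kappa_j'$$
is nonzero for some $j$.

- If $R_a<0$, then $k\ne0$. Choose $j$ with $\kappa_j\neq0$. Take $k'=0$, and take $w'$ supported on $\pm j$ with $0\ne w_j'\perp r_j$. This is possible since $p\ge2$. The eigenvalue is zero, and $b_j\ne0$.
- If $R_a=0$, then $k=0$ and some $w_j\ne0$. The kernel parts of the eigenvectors with positive eigenvalue span $V_a$. One of them has $\kappa_j'\neq0$, and then $b_j\ne0$.
- If $R_a>0$, take a top eigenvector. Then
$$b_j=r_j\big(\kappa_j'\bar\kappa_j/\sigma_a[E]+\kappa_j\bar\kappa_j'/R_a\big).$$
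Since $f\ne0$, there is more than one band. By admissibility, $k$ and $k'$ share a frequency. At that frequency the two terms have different moduli, so $b_j\ne0$.

By independence of the features of $a$, the element $\psi=\sum_{j\in a}b_jx_j$ of $\mathcal U$ is nonzero. It satisfies $\langle\omega',A_a[\phi]\omega_a\rangle=\langle\phi,\psi\rangle$ for all $\phi$. In particular, $\langle E,\psi\rangle=0$, because $\omega'$ and $\omega_a$ have different eigenvalues.

In the present case, $Pd_O(t)=e^{-tPP^*}PP^*\Delta$. Integrating (9) gives
$$e^{-\mu t}\langle\omega',d_a(t)\rangle\ \longrightarrow\ \langle\Delta,\psi\rangle-\int_0^\infty e^{-\mu t}\langle Pd_O(t),\psi\rangle\,dt=\langle\Delta,\phi\rangle,$$
where $\phi=\mu(\mu+PP^*)^{-1}\psi$. This $\phi$ is nonzero. It belongs to $\mathcal U$, because $P$ maps into $\mathcal U$. Since $P^*E=0$, we also have $\langle E,\phi\rangle=\langle E,\psi\rangle=0$. By (ii), the limit is nonzero for suitable $s,s'$. ∎

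### C.2. Escape in Logarithmic Time

For $\beta>0$, let
$$\mathcal N=\{\theta:\ |Z-Z^\circ|\le\beta^2,\ \ |\mathsf D_a\omega_a|\le\beta\ \text{ for all }a\in I\}.$$
On $\mathcal N$, we have $E=E^\circ+O(\beta^2)$. For $a\in I$, we also have $R_a=R_a^\circ+O(\beta^2)$, because $|\langle\omega_a,\mathsf D_a\omega_a\rangle|\le\beta^2/\gamma$.

**Lemma 9.** *For each sufficiently small $\beta$, there are an open neighbourhood $U$ of $\theta^\circ$ and a constant $C$ with the following property. For small $\lambda$, SGD started at any state of $U$ with all $Z_a\ne0$ leaves $\mathcal N$ within time $C\log(1/\lambda)$, with probability at least $1/(2N)$.*

*Proof.* Run two copies $Z'$ and $Z$ from the same state. Give them the samples $s$ and $s'$ of Lemma 8 in the first step, and identical random samples afterwards. It suffices to show that, with probability at least $1/2$, one of the copies leaves $\mathcal N$ in time.

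**The difference equation.** Put $d_a=Z_a'-Z_a$ for $a\in O$, and $d_a=(Z_a'-Z_a)/|Z_a|$ for $a\in I$. Suppose that both copies are in $\mathcal N$ and $|d|\le1$. By (3), a common step changes $d$ by $\lambda\mathsf Jd+O(\lambda|d|^2+\lambda^2|d|)$. Here $\mathsf J$ is a bounded random operator whose conditional mean is
$$d\ \mapsto\ \begin{cases}A_a[E]d_a-A_a[\delta f]Z_a,&a\in O,\\ (A_a[E]-R_a)d_a-A_a[\delta f]\,\omega_a,&a\in I,\end{cases}$$
and $\delta f$ is the derivative of $f$ at $Z$ in the direction $Z'-Z$. A band $a\in I$ contributes $O(|Z_a|^2|d_a|)$ to $\delta f$. The conditional mean is thus the right side of (9), at the current $\omega$, up to an error $O(\beta^2|d|)$.

**An expanding cone.** Let the superscripts $+$ and $-$ denote the components in the positive and nonpositive spectral subspaces of $\mathsf H$ and the $\mathsf D_a$. Define
$$\Phi(d)=|d_I^+|^2-|d_I^-|^2+b\,\big(|d_O^+|^2-|d_O^-|^2\big).$$
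The coupling term in (9) has norm at most $C_2|d_O|$, uniformly in $\omega$. Take $b=1+2C_2^2/\gamma^2$. Along (9),
$$\dot\Phi\ \ge\ \gamma\Phi+\gamma|d_I|^2+b\gamma|d_O|^2-2C_2|d_I||d_O|\ \ge\ \gamma\Phi+\tfrac\gamma2|d|^2. \tag{12}$$

Suppose that both copies are in $\mathcal N$ and $|d|\le1$. Then $|d_O|\le2\beta^2$. For $a\in I$, we have $d_a=(|Z_a'|/|Z_a|)\omega_a'-\omega_a$, so $|d_I^+|\le C\beta$. If also $\Phi(d)>0$, then $|d_I^-|\le C\beta$, and hence
$$|d|\le C\beta, \tag{13}$$
with $C$ independent of $\beta$. Steps are small, so the condition $|d|\le1$ persists while $\Phi>0$ and both copies are in $\mathcal N$. For small $\beta$ and $\lambda$, the error terms are absorbed by (12). During this period, the drift of $\Phi$ is at least $\gamma\Phi+\frac\gamma4|d|^2$.

**Entering the cone.** Consider the solution in Lemma 8. If it had $\Phi\le0$ at all times, (12) would give $\int_0^\infty e^{-\gamma t}|d|^2dt<\infty$. This contradicts its growth. So it has $\Phi>0$ at some fixed time $t_1$.

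Now let $U$ shrink to $\theta^\circ$ and let $\lambda\to0$. After the first step, $d/\lambda$ tends to the vector (10). On $[0,t_1]$, averaging and Gronwall's inequality show that both copies stay near the equilibrium $\theta^\circ$, and that $d/\lambda$ converges in probability to the solution of (9). Hence we can choose $U$ and $\chi_0>0$ such that, with probability at least $3/4$,
$$\Phi(d(t_1))\ge c\lambda^2,\qquad\chi(t_1)\ge2\chi_0,\qquad\text{where }\chi=\Phi(d)/|d|^2 .$$

**Growth in the cone.** While $\chi>0$, its drift is at least $\gamma/4-C\chi$. After decreasing $\chi_0$, this drift is positive on $(0,2\chi_0]$. While $\chi\ge\chi_0$, the drift of $\log\Phi$ is at least $\gamma$.

On $\{\chi\ge\chi_0/2\}$, both $\chi$ and $\log\Phi$ have increments $O(\lambda)$ and second-order errors $O(\lambda^2)$. Over a time $O(\log(1/\lambda))$, their averaging errors are therefore $O_P(\sqrt{\lambda\log(1/\lambda)})=o_P(1)$. By the barrier principle, $\chi\geq\chi_0$ until a copy leaves $\mathcal N$, with probability $1-o(1)$. Until then,
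$$\Phi(d(t))\ge c\lambda^2e^{\gamma(t-t_1)} .$$
This contradicts (13) at time $t_1+(3/\gamma)\log(1/\lambda)$. So one copy has left by that time. ∎

**The cost of an exit.** Shrink $U$ so that its states satisfy the inequalities defining $\mathcal N$ with half the bounds. On the good event, a passage from $U$ out of $\mathcal N$, together with the following unit of time, adds at least a fixed $c>0$ to $\int G$. There are two ways to exit.

- If the bound on $Z$ fails first, then (8) shows that $\int|\nabla L|\ge\beta^2/2-o(1)$ during the passage.
- If a bound on $\omega_a$ fails first, then $|(A_a[E]-R_a)\omega_a|\ge\beta-O(\beta^2)\ge\beta/2$ at the exit. The state moves at bounded speed, so $G\ge\beta^2/8$ for a fixed positive time afterwards.

## D. Proof of Theorem 1

**Step 1: all bands grow at the maximal rate.** We show that
$$\frac1\Lambda\int_0^{T\Lambda}D\,dt\to0\quad\text{in probability}. \tag{14}$$

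The bad rest points with $|Z|\le\rho_1$ form a compact set, because $f$ and $D$ take finitely many values on rest points. Cover this set by finitely many neighbourhoods from Lemma 9, and let $U_*$ be their union. Under (R2′), $U_*$ is empty.

Whenever SGD is in $U_*$ and no trial is running, start a trial of duration $C\log(1/\lambda)+1$. Call the trial successful if the exit of Lemma 9 occurs. Given the past, each trial succeeds with probability at least $1/(2N)$.

On the good event, each success that is completed before the horizon uses a fixed part of the budget in Lemma 6. The number of successes is therefore bounded, and the number of trials is $O_P(1)$. By (5), the total time spent in $U_*$ is
$$O_P(\log(1/\lambda))=o_P(\Lambda).$$
This is the only use of the second condition in (5).

Fix $\delta>0$, and take $t_0$ and $\mathcal C$ from Lemma 7. Every rest point in the compact set $(\mathcal C\cap\{|Z|\le\rho_1\})\setminus U_*$ has $D=0$. Hence there is $\eta>0$ such that $G\le\eta$ implies $D\le\delta$ on this set. By Lemma 6, the time during which $G>\eta$ is at most $C/\eta$. Since $D$ is bounded, the left side of (14) is at most $T\delta+o_P(1)$, outside an event of probability $\delta+o(1)$. This proves (14).

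**Step 2: the clocks.** Define
$$c_a^\epsilon(\tau)=\int_0^\tau\sigma_a[E(u\Lambda)]\,du .$$
Combining (14) with (8) for $\log|Z_a|$ gives, uniformly on $[0,T]$,
$$1+\frac{\log|Z_a(\tau\Lambda)|}{\Lambda}=c_a^\epsilon(\tau)+o_P(1). \tag{15}$$

By the subsequence criterion for convergence in probability, we may assume that all the errors tend to zero almost surely. Fix a realization. The functions $c_a^\epsilon$ are nondecreasing and uniformly Lipschitz. Let $(\tilde c_a)_a$ be any subsequential uniform limit. By (15) and Lemma 6, $\tilde c_a\le1$. Let $S(\tau)$ be the union of the bands with $\tilde c_a(\tau)=1$. This set is initially empty, increases with $\tau$, and changes finitely often.

Consider an open interval on which $S(\tau)=S$.

- For bands outside $S$, (15) gives $Z_a\to0$ locally uniformly. Hence $f-\Pi_Sf\to0$ locally uniformly.
- For bands in $S$, the limiting clock is constant, so $\sigma_a[E]\to0$ in $L^1$. Hence $\Pi_S(Y-f)\to0$ in $L^1$.

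Together, these show that $f\to\Pi_SY$ in measure. On this interval, $\tilde c_a$ therefore has slope $\sigma_a[E^S]$. By induction over the intervals, $\tilde c$ is the band path (4). Every subsequential limit is thus the same, and (15) proves (b).

**Step 3: predictions and directions.** On a plateau with set $S$, the loss tends to $L^S$ in measure. By (8), it is nonincreasing up to $o(1)$, so the convergence is locally uniform. We have
$$2(L-L^S)=\|f-\Pi_SY\|^2-2\langle E^S,f-\Pi_Sf\rangle,$$
and the last term tends to zero locally uniformly. This proves (a).

Finally, (a) and (14) imply that $\sigma_a[E^S]-\langle\omega_a,A_a[E^S]\omega_a\rangle$ tends to zero in $L^1$. This quantity is at least a constant times the squared distance from $\omega_a$ to the top eigenspace, which proves (c). ∎

## E. Proof of Proposition 2

Choose one frequency from each pair $\pm j$. The real and imaginary parts of their features, omitting those that vanish identically, are linear coordinates on the space of image tuples. A nonzero polynomial in the $x_j^s$ is nonzero almost everywhere. So, almost everywhere, $N'=\min(N,n^2)$ and any $N'$ features are independent.

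Condition (R1) is empty when $|S|\ge N'$. If $|S|<N'$, the span of the features in $S$ almost surely misses a fixed nonzero row of $Y$, so $E^S\ne0$. For $j\notin S$, the correlation $r_j[E^S]$ is then a nonzero real-linear function of $x_j$, and $E^S$ does not depend on $x_j$. This proves (R1).

**Part 1.** Here $N'=n^2$, so the bound on the size of a band is automatic. It remains to show, for each $S$, that the matrices $(E^S)^sx^{sT}$ span $\mathbb R^{p\times n^2}$.

Their entries are rational functions of the images, defined wherever the images span $\mathbb R^{n^2}$. One example of full rank therefore suffices. Choose the images of each class so that they span $\mathbb R^{n^2}$ and have mean zero. This is possible with more than $n^2$ images per class. Then $\Pi_SY=0$ and $(E^S)^s=y^s$. The matrices $y^sx^{sT}$ span $\mathbb R^{p\times n^2}$, as required.

**Part 2.** The label shifts have mean zero for each image. They change neither the least squares predictors nor the correlations $r_j[E^S]$. Repeating all images also preserves the linear relations among the features. So the band path, (R1) and the first part of (R2) are unaffected.

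A nonzero $\phi\in\mathcal U$ takes the same value on all copies of an image. Choose an image and a coordinate at which this value is nonzero. The two copies whose labels are shifted in that coordinate give different values of $(E^S)^s\cdot\phi^s$, so one of these values is nonzero.

**Part 3.** Up to a unimodular factor, the spectrum of a $q\times q$ kernel is a polynomial of degree at most $q-1$ in each of two variables, evaluated on the grid of $n$th roots of unity. If the kernel is nonzero, this polynomial is not identically zero on at least $n-q+1$ rows. Each such row has at least $n-q+1$ nonzero values.

At a critical point, $r_j[E]\kappa_j=0$ for all $j$. If all kernels vanish, then $f=0$. Otherwise, $r_j[E]=0$ for at least $(n-q+1)^2\ge N$ frequencies. Their features span $\mathbb C^N$, so $E=0$. This proves (R2′). ∎
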